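\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact Kolmogorov Superpositions]{Exact Kolmogorov Superpositions with Differentiable, Nearly Linear Inner Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct exact Kolmogorov superpositions whose inner functions are differentiable at every point, with derivatives in $[1-\varepsilon,1+\varepsilon]$. For any $r>d^2$, a fixed family of $5d$ such functions represents every $f\in C^r([0,1]^d)$, using $5^d$ terms and one continuous outer function. By a theorem of Vitushkin and Henkin, this is impossible, even for the class of polynomials, if the derivatives are required to be continuous. The inner functions are generated by motions of an equilateral pentagon, and the outer function is an absolutely convergent Fourier series. We also prove that smoothness quadratic in $d$ is necessary: no finite family of inner functions with nonvanishing derivatives represents all of $C^{d(d-1)/2}([0,1]^d)$. Thus the flatness seen in Kolmogorov's construction is forced by rough targets and can be removed entirely for smooth ones. Finally, we show that the slopes of order $N^{1-d}$ in the $N$-term approximate superpositions of Song, Cheng, Toscano and Wang are unavoidable for schemes of that type.
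\end{abstract}

\maketitle

\section{Introduction}

The work of Kolmogorov and Arnold \cite{Arnold,Kolmogorov} on Hilbert's 13th problem culminated in the Kolmogorov superposition theorem (KST): \emph{Let $d\ge2$ and $I=[0,1]$. One can fix $\psi_{p,q}\in C(I)$ so that each $f\in C(I^d)$ has the form}
\begin{equation}\label{KST}
f(\bs x)=\sum_{q=1}^{N}g_q\circ\Psi_q(\bs x),\qquad \Psi_q(\bs x)=\sum_{p=1}^d\psi_{p,q}(x_p),
\end{equation}
\emph{with $N=2d+1$ and suitable $g_q\in C(\R)$.} We call $\psi_{p,q}$ the \emph{inner functions}, $\Psi_q$ the \emph{Kolmogorov maps}, and $g_q$ the \emph{outer functions}. Only the outer functions depend on $f$.

Much of the later work sought simpler and more regular inner functions. Lorentz \cite{Lorentz} and Sprecher \cite{Sprecher} reduced the number of distinct functions in \eqref{KST}. Fridman \cite{Fridman} made the inner functions Lipschitz, and Kahane \cite{Kahane} obtained this from a category argument and a change of variable. Computable versions were given by Braun and Griebel \cite{BG} and by Actor and Knepley \cite{AK}. All these constructions make each $\Psi_q$ nearly constant on a family of small cubes and separate the resulting values. The inner functions are therefore staircases at arbitrarily small scales. Their irregularity is a standard objection to using the KST in neural networks \cite{GP}, and it continues to limit applications \cite{LYZ}. Freedman \cite{Freedman}, on the other hand, regards the vanishing of their derivatives as the main lesson of the proof.

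There is a classical obstruction to doing better, due to Vitushkin and Henkin \cite{VH}: \emph{if $\Psi_1,\dots,\Psi_N\in C^1(I^d)$ are fixed, then the sums $\sum_q g_q\circ\Psi_q$ with continuous $g_q$ form a nowhere dense subset of $C(I^d)$.} In particular, they omit a polynomial. This led to approximate versions, in which the inner functions change with the accuracy \cite{Kurkova,IP}, and Demb and Sprecher \cite{DS} asked whether the Kolmogorov maps can be smoothed while keeping the mechanism of exact representation. Song, Cheng, Toscano and Wang \cite{SCTW} responded with strictly increasing $C^2$ inner functions, depending on $N$, and an error bound $O(N^{-\alpha})$ for $\alpha$-H\"older targets. One of their goals was to avoid constant pieces. They found, however, that their slopes are only of order $N^{1-d}$ outside short gaps, and suggested that such flatness comes naturally with encoding $d$ variables in one. Their observation raises the following question: \emph{Must the inner functions of an exact representation be flat, or can their derivatives be bounded away from zero?}

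We show that the answer depends on the smoothness of the target, and that it changes at a smoothness of order $d^2$. The positive result is a representation
\begin{equation}\label{rep}
f(\bs x)=\sum_{\bs q\in\{1,\dots,5\}^d} g\Big(\sum_{p=1}^d\psi_{p,q_p}(x_p)\Big),\qquad \bs x\in I^d,
\end{equation}
which is \eqref{KST} with $N=5^d$ and a single outer function. Our results are as follows.
\begin{itemize}
\item[(i)] Given $r>d^2$ and $0<\varepsilon<1$, there are \emph{everywhere differentiable} inner functions with
\[
1-\varepsilon\le\psi_{p,l}'(x)\le1+\varepsilon\quad\text{for all }x\in I,
\]
such that every $f\in C^r(I^d)$ has the form \eqref{rep}. The outer function is continuous and depends linearly and boundedly on $f$. This is the main result, Theorem \ref{main}.
\item[(ii)] With the same inner functions, the sums \eqref{rep} are dense in $C(I^d)$ (Corollary \ref{dense}). Hence the Vitushkin--Henkin theorem fails if continuity of the gradients is dropped, even when all gradients exist everywhere and stay arbitrarily close to $(1,\dots,1)$.
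\item[(iii)] No finite family of inner functions with nonvanishing derivatives represents all of $C^{d(d-1)/2}(I^d)$ (Theorem \ref{lower}). So the smoothness in (i) is optimal up to a factor $2+o(1)$ as $d\to\infty$.
\item[(iv)] Any approximate scheme with the form, error bound and outer-function bound of \cite{SCTW} has slopes $O(N^{1-d})$ on a fixed proportion of $I$, on average over $q$ (Proposition \ref{flat}).
\end{itemize}
To our knowledge, no fixed finite family of bi-Lipschitz inner functions was previously known to represent all polynomials with continuous outer functions, or even to give a dense set of superpositions.

The construction does not separate cubes. For $g(t)=e^{i\Lambda t}$, the sum in \eqref{rep} is a product of $d$ factors, each a sum of five unit vectors. We view these vectors as the sides of a pentagon that almost closes, and we store a prescribed function of $x_p$ in its failure to close. The pentagon is flexible enough to do this at infinitely many frequencies $\Lambda$, while the slopes stay near $1$.

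Some ingredients come from elsewhere. Adding ever faster oscillations is the method of Nash \cite{Nash} and of convex integration \cite{Gromov}. The smoothness of the space of equilateral pentagons is classical (see \cite{KM}). The use of cusp-shaped profiles to obtain an everywhere differentiable limit follows Katznelson and Stromberg \cite{KS}. The negative results test \eqref{KST} against oscillating measures, as Kaufman \cite{Kaufman} did for smooth inner maps and continuous targets.

Section \ref{sec2} describes the pentagon motions and constructs the inner functions. Section \ref{sec3} constructs the outer function for series of product functions. In Section \ref{sec4} we prove the main result and the two results on flatness, and list what remains open.

\section{Pentagon motions and construction of inner functions}\label{sec2}

In this section we work in one variable. We first record two properties of equilateral pentagons. We then use them to store one function at one frequency, and finally pass to a differentiable limit.

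On $\R^5$ we use the maximum norm $|\cdot|$, also for lengths of paths, and we write $\bs1=(1,\dots,1)$. Define
\[
E(\theta)=\sum_{l=1}^5e^{i\theta_l},\qquad X=\{\theta\in\R^5:E(\theta)=0\}.
\]
A \emph{pair} is a two-element subset $P$ of $\{1,\dots,5\}$, and $e_P\in\R^5$ is its indicator vector. Put
\[
\mathcal C=\bigcup_P\R e_P,\qquad
X_P=\Big\{\theta\in\R^5:\sum_{l\in P}e^{i\theta_l}=\sum_{l\notin P}e^{i\theta_l}=0\Big\}\subset X.
\]
A point of $X_P$ describes two opposite unit vectors and an equilateral triangle. The set $X_P$ is nonempty and $2\pi\Z^5$-periodic, and
\begin{equation}\label{inv}
X_P+\R e_P=X_P,\qquad X+\R\bs1=X.
\end{equation}

The first property is that one can travel inside $X$ in any direction, up to a bounded error.

\begin{lemma}\label{path}
Let $A=22\pi$. For any pairs $P,Q$, any $\theta\in X_P$ and any $y\in\R^5$, there is a polygonal path in $X$ from $\theta$ to a point $\theta^*\in X_Q$ with $|\theta^*-\theta-y|\le A$. Its edge vectors lie in $\mathcal C$, and its length is at most $A(|y|+1)$.
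\end{lemma}

\begin{proof}
Suppose $\theta\in X_{\{a,b\}}$ and $c\notin\{a,b\}$. Moving a distance at most $\pi$ along $\pm e_{\{a,b\}}$, we reach a point of $X_{\{a,b\}}$ at which $e^{i\theta_a}=e^{i\theta_c}$. This point also lies in $X_{\{c,b\}}$. Hence any change of pair can be made along a path of length at most $2\pi$.

The $a$-th coordinate vector equals $\frac12(e_{\{a,b\}}+e_{\{a,c\}}-e_{\{b,c\}})$. Thus $y=\sum_R t_Re_R$, where $R$ runs over the ten pairs and $\sum_R|t_R|\le\frac{15}2|y|$. For each $R$ in turn, change to the pair $R$ and move by $t_Re_R$. Then change to $Q$. The eleven changes have total length at most $22\pi$.
\end{proof}

The second property is that a closed pentagon can be opened by any small prescribed amount.

\begin{lemma}\label{open}
There are absolute constants $\delta_0>0$ and $B\ge1$, and a smooth $\R^5$-valued map $\Theta$ defined near $X\times\{|\zeta|\le\delta_0\}$ in $\R^5\times\mathbb C$, such that for $\theta\in X$ and $|\zeta|\le\delta_0$,
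\[
E(\theta+\Theta(\theta,\zeta))=\zeta,\qquad |\Theta|\le B|\zeta|,\qquad \|\partial_\theta\Theta\|\le B|\zeta|,\qquad\|\partial_\zeta\Theta\|\le B.
\]
\end{lemma}

\begin{proof}
Identify $\mathbb C$ with $\R^2$. The $2\times5$ Jacobian $E'(\theta)$ has columns $ie^{i\theta_l}$. It has rank two on $X$, because an odd number of collinear unit vectors cannot sum to zero. Consider the equation
\[
E(\theta+E'(\theta)^{\mathsf T}y)-E(\theta)=\zeta,\qquad y\in\R^2.
\]
For $\zeta=0$ it has the solution $y=0$. The derivative in $y$ there is $E'(\theta)E'(\theta)^{\mathsf T}$, which is invertible near $X$. The equation is periodic in $\theta$, and $X/2\pi\Z^5$ is compact. The implicit function theorem therefore gives a smooth solution $y(\theta,\zeta)$ on a uniform neighborhood of $X\times\{0\}$, with bounded first and second derivatives and with $y(\theta,0)\equiv0$. Set $\Theta=E'(\theta)^{\mathsf T}y$. Both $\Theta$ and $\partial_\theta\Theta$ vanish at $\zeta=0$, and the bounds follow.
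\end{proof}

For the rest of this section, fix $\gamma\in(0,1)$ and put $\sigma=\sqrt\gamma$. The next lemma moves a curve whose velocity is close to $\mathcal C$ into a small copy of $X$. The new curve slows down by a factor $1-\rho$ near a set of short gaps, and corrects its position inside these gaps.

\begin{lemma}\label{straight}
There are constants $K\ge1$ and $b_*\in(0,1)$, depending only on $\gamma$, with the following property. Let $w\in C^1(I;\R^5)$, let $b:I\to(0,b_*]$ be continuous, and assume that
\begin{equation}\label{hyp}
|w'(x)|\le1,\qquad\dist(w'(x),\mathcal C)\le b(x),\qquad x\in I.
\end{equation}
For every $\eta>0$ there is a continuous function $\rho:I\to[0,1]$ such that:
\begin{itemize}
\item[(i)] For every interval $J\subset I$ and every $x\in J$,
\begin{equation}\label{mean}
\frac1{|J|}\int_J\rho\le K\rho(x)+K\|b\|_\infty^\gamma.
\end{equation}
\item[(ii)] For every sufficiently large $\Lambda$ there is $v\in C^1(I;\R^5)$ with $\|v-w\|_\infty\le\eta$, such that $\Lambda v(x)\in X$ and $v'(x)\in\mathcal C$ for all $x$, and
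\begin{equation}\label{vel}
|v'-(1-\rho)w'|\le Kb^\gamma\ \text{ where }\rho<1,\qquad |v'|\le Kb^{1-\sigma}\ \text{ where }\rho=1.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Divide $I$ into blocks $I_j=[t_j,t_{j+1}]$ of equal length $H$, where $t_j=jH$. Put $b_j=b(t_j)$. Choose a pair $P_j$ and a vector $s_j\in\R e_{P_j}$ with $|w'(t_j)-s_j|\le b_j$, so that $|s_j|\le2$. Since $\min b>0$, we can fix $H$ so small that $(3A+3)H\le\eta/2$ and
\begin{equation}\label{block}
b_j/2\le b\le2b_j,\qquad|w'-s_j|\le2b_j\qquad\text{on }I_j.
\end{equation}
With $\Delta(x)=\dist(x,H\Z)$, define
\[
\rho(x)=\min\big\{1,\ b_j^\gamma\,(H/\Delta(x))^\sigma\big\},\qquad x\in I_j.
\]
On $I_j$ we have $\rho=1$ exactly where $\Delta\le b_j^\sigma H$. In particular $\rho$ is continuous on $I$. Its mean $\bar\rho_j$ over $I_j$ is at most $2b_j^\gamma/(1-\sigma)$. We take $b_*$ so small that $\bar\rho_j\le1/2$ and $b_j^\sigma\le1/4$.

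(i) If $|J|\ge H$, the blocks meeting $J$ have total length at most $3|J|$, so the mean of $\rho$ over $J$ is at most $6\|b\|_\infty^\gamma/(1-\sigma)$. Now let $|J|<H$ and $x\in J\cap I_j$. We may assume $\rho(x)<1$. By \eqref{block}, $b_{j\pm1}\le2b_j$, and hence
\[
\rho(y)\le2\rho(x)\,(\Delta(x)/\Delta(y))^\sigma,\qquad y\in J.
\]
If $|J|\le\Delta(x)/2$, the right side is at most $4\rho(x)$. Otherwise we use
\[
\int_J\Delta^{-\sigma}\le\int_{|t|\le|J|/2}|t|^{-\sigma}\,dt=\frac{2^\sigma|J|^{1-\sigma}}{1-\sigma},
\]
which bounds the mean by $8\rho(x)/(1-\sigma)$. This proves \eqref{mean}.

(ii) We define $v$ block by block, maintaining
\begin{equation}\label{node}
\Lambda v(t_j)\in\bigcup_PX_P,\qquad|v(t_j)-w(t_j)|\le A/\Lambda.
\end{equation}
A suitable value $v(0)$ exists by periodicity. Given $v(t_j)$, apply Lemma \ref{path} with
\[
\theta=\Lambda v(t_j),\qquad Q=P_j,\qquad y=\Lambda\big(w(t_{j+1})-Hs_j-v(t_j)\big).
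\]
By \eqref{block} and \eqref{node}, $|y|\le2\Lambda Hb_j+A$. After division by $\Lambda$, the path has length at most $3AHb_j$, provided $\Lambda\ge(A+1)/(H\min b)$.

Let $v$ traverse this rescaled path during the gap $G_j=[t_j,t_j+b_j^\sigma H]$. Allot to each edge a time proportional to its length, and parametrize the edge by the shape function $S(z)=z-\frac1{2\pi}\sin2\pi z$ used in \cite{SCTW}. (If the path is a point, keep $v$ constant.) Since $0\le S'\le2$ and $S'(0)=S'(1)=0$, the velocity is continuous, vanishes at both ends of $G_j$, and satisfies
\[
|v'|\le6Ab_j^{1-\sigma}\le12Ab^{1-\sigma}\quad\text{on }G_j.
\]
On the rest of the block, set
\[
v'=\frac{1-\rho}{1-\bar\rho_j}\,s_j.
\]
There $\Lambda v$ stays in $X_{P_j}$ by \eqref{inv}. As $\rho=1$ on $G_j$, the displacement over $I_j\setminus G_j$ is exactly $Hs_j$. The choice of $y$ now gives \eqref{node} at $t_{j+1}$. The velocity vanishes at both ends of $I_j\setminus G_j$, so $v\in C^1(I;\R^5)$.

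Outside the gaps, $v'=0$ wherever $\rho=1$. Where $\rho<1$, we have
\[
|v'-(1-\rho)w'|\le\frac{\bar\rho_j}{1-\bar\rho_j}|s_j|+|s_j-w'|\le4\bar\rho_j+2b_j\le Kb^\gamma.
\]
This proves \eqref{vel}. Finally, on each block $v$ moves by at most $(3A+2)H$ and $w$ by at most $H$. Hence $\|v-w\|_\infty\le A/\Lambda+\eta/2\le\eta$ for large $\Lambda$.
\end{proof}

We decrease $b_*$ so that $b_*\le\delta_0$, $Kb_*^\gamma\le1$ and $Kb_*^{1-\sigma}\le1$. Then $|v'|\le2$ in Lemma \ref{straight}. Opening the pentagon along $v$ gives the basic step of the construction.

\begin{lemma}\label{step}
Let $w,b,\eta$ be as in Lemma \ref{straight}. Let $\tilde b:I\to(0,b_*]$ be continuous, and let $u\in C^1(I;\mathbb C)$ satisfy $4B|u|\le\tilde b$. Then there are a continuous $\rho:I\to[0,1]$ satisfying \eqref{mean} and, for every sufficiently large $\Lambda$, a curve $\tilde w\in C^1(I;\R^5)$ such that
\begin{equation}\label{store}
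E\big(\Lambda(x\bs1+\tilde w(x))\big)=u(x),\qquad\|\tilde w-w\|_\infty\le\eta,\qquad\dist(\tilde w',\mathcal C)\le\tilde b,
\end{equation}
and
\begin{equation}\label{vel2}
\begin{aligned}
|\tilde w'-(1-\rho)w'|&\le Kb^\gamma+\tilde b&&\text{where }\rho<1,\\
|\tilde w'|&\le Kb^{1-\sigma}+\tilde b&&\text{where }\rho=1.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{straight} with $\eta/2$. By \eqref{inv}, $\theta(x)=\Lambda(x\bs1+v(x))$ lies in $X$. Define
\[
\tilde w(x)=v(x)+\Lambda^{-1}\Theta(\theta(x),u(x)).
\]
Lemma \ref{open} gives the identity in \eqref{store}, the bound $|\tilde w-v|\le B\delta_0/\Lambda$, and
\[
|\tilde w'-v'|\le B|u|\,|\bs1+v'|+B\|u'\|_\infty/\Lambda\le\tfrac34\tilde b+B\|u'\|_\infty/\Lambda.
\]
The last expression is at most $\tilde b$ for large $\Lambda$, since $\min\tilde b>0$. The remaining claims follow from those for $v$.
\end{proof}

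We now iterate this step. Fix $\varepsilon\in(0,1)$, and choose $\tau\in(0,b_*]$ with
\begin{equation}\label{tau}
K\tau^{1-\sigma}+(K+1)\tau\le\varepsilon.
\end{equation}
A \emph{budget} is a sequence $(b_m)_{m\ge0}$ of positive continuous functions on $I$ such that $\sum_mb_m^\gamma$ converges uniformly and is at most $\tau$ everywhere. Note that then $b_m\le b_m^\gamma\le\tau$ and $\|b_m\|_\infty\to0$.

\begin{definition}[Inner functions]\label{inner}
Given a budget, put $w_0=0$ and $h_0=\varepsilon$. At stage $m\ge1$, make the following choices in order.
\begin{itemize}
\item[(a)] Choose $u_m\in C^1(I;\mathbb C)$ with $4B|u_m|\le b_m$, and a number $0<\eta_m\le2^{-m}h_{m-1}$.
\item[(b)] Apply Lemma \ref{step} to $(w,b,\eta,\tilde b,u)=(w_{m-1},b_{m-1},\eta_m,b_m,u_m)$, with any sufficiently large $\Lambda=\Lambda_m$. Denote the resulting $\tilde w$ and $\rho$ by $w_m$ and $\rho_m$.
\item[(c)] Choose $0<h_m\le h_{m-1}/2$ so that $|w_m'(x)-w_m'(y)|\le2^{-m}$ whenever $|x-y|\le h_m$.
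\end{itemize}
The inner functions $\psi_1,\dots,\psi_5$ are the components of $x\bs1+w(x)$, where $w=\lim_mw_m$.
\end{definition}

\begin{lemma}\label{limit}
Every stage of Definition \ref{inner} can be carried out, and $w_m$ converges uniformly. Each $\psi_l$ is differentiable at every point of $I$, and $|\psi_l'-1|\le\varepsilon$.
\end{lemma}

\begin{proof}
Put $\beta_m=Kb_{m-1}^\gamma+b_m$ and $\kappa_m=K\|b_{m-1}\|_\infty^{1-\sigma}$. Then $\kappa_m\to0$, $\|\beta_m\|_\infty\to0$ and $\sum_m\beta_m\le(K+1)\tau$. By \eqref{vel2},
\begin{align}
|w_m'|&\le\max\{|w_{m-1}'|,\kappa_m\}+\beta_m,\label{rec1}\\
|w_m'-w_{m-1}'|&\le\rho_m|w_{m-1}'|+\kappa_m+\beta_m.\label{rec2}
\end{align}
It follows from \eqref{rec1} and \eqref{tau} that $|w_m'|\le\varepsilon$. Together with \eqref{store}, this gives \eqref{hyp} for the next stage. By (a), the limit $w$ exists and
\begin{equation}\label{tail}
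\|w-w_m\|_\infty\le2^{-m}h_m.
\end{equation}

Fix $x\in I$ and write $s_m=w_m'(x)$. We claim that
\begin{equation}\label{claim}
s_m\ \text{converges},\qquad\rho_m(x)|s_{m-1}|\to0.
\end{equation}
Suppose first that $\rho_m(x)=1$ for infinitely many $m$. For such $m$ and all $k\ge m$, \eqref{vel2} and \eqref{rec1} give
\[
|s_k|\le\sup_{j\ge m}\kappa_j+\sum_{j\ge m}\beta_j(x).
\]
Hence $s_k\to0$, and \eqref{claim} holds. Otherwise, $|s_m-(1-\rho_m(x))s_{m-1}|\le\beta_m(x)$ for all large $m$, so
\[
\rho_m(x)|s_{m-1}|\le|s_{m-1}|-|s_m|+\beta_m(x).
\]
Then $\sum_m\rho_m(x)|s_{m-1}|<\infty$, and consequently $\sum_m|s_m-s_{m-1}|<\infty$. This proves \eqref{claim}.

Let $x+t\in I$ with $h_m<|t|\le h_{m-1}$, and let $J$ be the interval between $x$ and $x+t$. By \eqref{tail}, the difference quotient of $w$ over $J$ differs from the mean of $w_m'$ over $J$ by at most $2^{1-m}$. By (c), $|w_{m-1}'-s_{m-1}|\le2^{1-m}$ on $J$. Using \eqref{rec2} and then \eqref{mean}, we obtain
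\[
\Big|\frac{w(x+t)-w(x)}t-s_{m-1}\Big|\le\frac{|s_{m-1}|}{|J|}\int_J\rho_m+o(1)\le K\rho_m(x)|s_{m-1}|+o(1),
\]
where $o(1)$ denotes bounds that depend only on $m$ and tend to zero. Since $m\to\infty$ as $t\to0$, \eqref{claim} shows that $w'(x)$ exists and equals $\lim s_m$. In particular $|w'(x)|\le\varepsilon$.
\end{proof}

\section{Construction of the outer function and exact version}\label{sec3}

We now run the construction of Section \ref{sec2} in all $d$ coordinates, with common frequencies. For $\bs q\in\{1,\dots,5\}^d$, write
\[
\Psi_{\bs q}(\bs x)=\sum_{p=1}^d\psi_{p,q_p}(x_p),\qquad Tg=\sum_{\bs q}g\circ\Psi_{\bs q}.
\]
The connection with pentagons is the identity
\begin{equation}\label{factor}
T(e^{i\Lambda\,\cdot})(\bs x)=\prod_{p=1}^d\sum_{l=1}^5e^{i\Lambda\psi_{p,l}(x_p)}.
\end{equation}
Stage $m$ makes the right side equal to a prescribed product at $\Lambda=\Lambda_m$. Each later stage disturbs this equality. The disturbance, however, is a sum of $d$ products, and we can make it as small as we please. We reserve the even stages for storing these products, so that the outer function can cancel them. As usual, $u^1\otimes\dots\otimes u^d$ denotes the function $\bs x\mapsto\prod_pu^p(x_p)$.

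\begin{theorem}\label{products}
Let $\gamma,\varepsilon\in(0,1)$. Let $\phi_j^p\in C^1(I;\mathbb C)$ for $j\ge1$ and $1\le p\le d$, and assume that $\sum_j|\phi_j^p|^\gamma$ converges uniformly on $I$ for each $p$. Then there are everywhere differentiable functions $\psi_{p,l}$ with $|\psi_{p,l}'-1|\le\varepsilon$, positive integers $\Lambda_1<\Lambda_2<\cdots$, and a bounded linear operator $L$ on $\ell^1$, such that for every $c\in\ell^1$,
\[
\sum_{j\ge1}c_j\,\phi_j^1\otimes\dots\otimes\phi_j^d=Tg\quad\text{on }I^d,\qquad g(t)=\sum_{m\ge1}(Lc)_m\,e^{i\Lambda_mt}.
\]
\end{theorem}

\begin{proof}
For a constant $a>0$, put
\[
b_m^p=\begin{cases}4Ba\,(|\phi_j^p|+2^{-m}),&m=2j-1,\\ 4Ba\,2^{-m},&m\ge0\text{ even}.\end{cases}
\]
Since $(s+t)^\gamma\le s^\gamma+t^\gamma$, we can fix $a$ so small that $(b_m^p)_{m\ge0}$ is a budget for each $p$. For $1\le m<k$ and $1\le p\le d$, let $\nu(m,k,p)=2^k3^m5^p$. These numbers are distinct and even, and $\nu(m,k,p)>k$.

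We apply Definition \ref{inner} to the $d$ budgets simultaneously, obtaining curves $w_m^p$. The numbers $\eta_m$, $h_m$ and the increasing integers $\Lambda_m$ are taken to be the same for all $p$. At stage $k$ we impose the finitely many additional conditions
\begin{equation}\label{small}
d\,2^k5^d\Lambda_m\eta_k\le\big(a\,2^{-\nu(m,k,p)}\big)^d,\qquad1\le m<k,\quad1\le p\le d.
\end{equation}
They involve only frequencies that have already been chosen. For odd $n=2j-1$, we take $u_n^p=a\phi_j^p$. For even $n$ outside the range of $\nu$, we take $u_n^p=0$. For $n=\nu(m,k,p)$, the functions $u_n^1,\dots,u_n^d$ are defined at the end of stage $k$, and hence before they are needed, as follows.

For $k\ge m$, let
\[
z_{m,k}^p(x)=E\big(\Lambda_m(x\bs1+w_k^p(x))\big),\qquad Z_{m,k}=z_{m,k}^1\otimes\dots\otimes z_{m,k}^d.
\]
The functions $z_{m,k}^p$ are $C^1$ and bounded by $5$. For $k>m$ we have $|z_{m,k}^p-z_{m,k-1}^p|\le5\Lambda_m\eta_k$, and $Z_{m,k}-Z_{m,k-1}=\sum_{p=1}^dD_{m,k,p}$, where
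\[
D_{m,k,p}=z_{m,k}^1\otimes\dots\otimes z_{m,k}^{p-1}\otimes(z_{m,k}^p-z_{m,k-1}^p)\otimes z_{m,k-1}^{p+1}\otimes\dots\otimes z_{m,k-1}^d.
\]
Let $n=\nu(m,k,p)$. By \eqref{small}, $\|d\,2^kD_{m,k,p}\|_\infty\le(a2^{-n})^d$. Rescaling the factors to have equal supremum norms, we can write
\[
d\,2^kD_{m,k,p}=u_n^1\otimes\dots\otimes u_n^d
\]
with $C^1$ factors bounded by $a2^{-n}$. These satisfy condition (a) of Definition \ref{inner}. The construction is now fully specified, and Lemma \ref{limit} gives inner functions $\psi_{p,l}$ with the required derivatives.

Put $U_m=u_m^1\otimes\dots\otimes u_m^d$ and $Z_m=T(e^{i\Lambda_m\cdot})$. By \eqref{store}, $Z_{m,m}=U_m$. By \eqref{factor}, $Z_{m,k}\to Z_m$ uniformly as $k\to\infty$. Summing over $k$, we find
\begin{equation}\label{triangular}
Z_m=U_m+\sum_{k>m}\sum_{p=1}^d\frac1{d\,2^k}\,U_{\nu(m,k,p)}.
\end{equation}
The formulas $\mathcal Uy=\sum_my_mU_m$ and $\mathcal Zy=\sum_my_mZ_m$ define bounded operators from $\ell^1$ to $C(I^d;\mathbb C)$. With $(\bs e_m)$ the standard basis of $\ell^1$, define
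\[
R\bs e_m=\sum_{k>m}\sum_{p=1}^d\frac1{d\,2^k}\,\bs e_{\nu(m,k,p)}.
\]
Then $\|R\|\le1/2$ on $\ell^1$, and \eqref{triangular} says that $\mathcal Z=\mathcal U(\mathrm{Id}+R)$. Therefore $\mathcal U=\mathcal Z(\mathrm{Id}+R)^{-1}$.

Given $c\in\ell^1$, set $y_{2j-1}=a^{-d}c_j$, $y_{2j}=0$ and $Lc=(\mathrm{Id}+R)^{-1}y$. Then $\|L\|\le2a^{-d}$, and
\[
Tg=\mathcal ZLc=\mathcal Uy=\sum_jc_j\,\phi_j^1\otimes\dots\otimes\phi_j^d.\qedhere
\]
\end{proof}

\section{Main representation result and necessity of flatness}\label{sec4}

In this section we apply Theorem \ref{products} to smooth targets, and then show that rough targets force flatness. Targets are real-valued, and $C^r$ denotes the usual H\"older space when $r$ is not an integer.

\subsection{Main result}

\begin{theorem}\label{main}
Let $d\ge2$, $r>d^2$ and $0<\varepsilon<1$. There are functions $\psi_{p,l}:I\to\R$, for $1\le p\le d$ and $1\le l\le5$, which are differentiable at every point and satisfy
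\[
1-\varepsilon\le\psi_{p,l}'(x)\le1+\varepsilon,\qquad x\in I,
\]
such that every $f\in C^r(I^d)$ can be written as
\[
f(\bs x)=\sum_{\bs q\in\{1,\dots,5\}^d}g\Big(\sum_{p=1}^d\psi_{p,q_p}(x_p)\Big),\qquad\bs x\in I^d.
\]
The outer function $g$ is real, continuous and $2\pi$-periodic. It depends linearly on $f$, and the sum of the absolute values of its Fourier coefficients is at most $C(d,r,\varepsilon)\|f\|_{C^r}$.
\end{theorem}

\begin{proof}
Extend $f$, by a bounded linear operator, to a function in $C^r(\R^d)$ supported in a fixed cube. Let $\varphi^0,\varphi^1$ be a compactly supported orthonormal scaling function and wavelet of class $C^1$, where $\varphi^1$ is orthogonal to all polynomials of degree at most $r$ (see \cite[Chapters 6, 7 and 10]{Daubechies}). The tensor-product wavelet expansion of $f$ reads
\begin{equation}\label{wave}
f(\bs x)=\sum_{n\ge0}\sum_{\bs e,\bs k}c_{n,\bs e,\bs k}\prod_{p=1}^d\varphi^{e_p}(2^nx_p-k_p),
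\end{equation}
where $\bs k\in\Z^d$, $\bs e\in\{0,1\}^d$, and $\bs e=\bs0$ occurs only for $n=0$. Taylor's formula and the vanishing moments give $|c_{n,\bs e,\bs k}|\le C2^{-nr}\|f\|_{C^r}$. The supports at each level have bounded overlap, so \eqref{wave} converges uniformly.

Keep only the products whose supports meet $I^d$. At level $n$ there are $O(2^{nd})$ of them. For given $p$ and $x\in I$, only $O(2^{n(d-1)})$ of them have a $p$-th factor that is nonzero at $x$. Since $r>d^2$, we can choose $s$ and $\gamma$ with
\[
d-1<s<\frac rd-1,\qquad\frac{d-1}s<\gamma<1.
\]
Enumerate the retained indices $(n,\bs e,\bs k)$ by $j=1,2,\dots$, level by level, and put
\[
\phi_j^p(x)=2^{-ns}\varphi^{e_p}(2^nx-k_p),\qquad c_j=2^{nsd}c_{n,\bs e,\bs k}.
\]
Level $n$ contributes $O(2^{n(d-1-s\gamma)})$ to $\sum_j|\phi_j^p(x)|^\gamma$, uniformly in $x$. It contributes $O(2^{n(d+sd-r)})\|f\|_{C^r}$ to $\sum_j|c_j|$. Both exponents are negative. The functions $\phi_j^p$ do not depend on $f$, so Theorem \ref{products} gives fixed inner functions and a complex outer function. As $f$ is real, the real part of this outer function has all the stated properties.
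\end{proof}

\begin{corollary}\label{dense}
Let $d\ge2$ and $0<\varepsilon<1$.
\begin{itemize}
\item[(i)] For the inner functions of Theorem \ref{main}, the sums $Tg$ with trigonometric polynomials $g$ are dense in $C(I^d)$.
\item[(ii)] For each compact set $\mathcal K\subset C(I^d)$ and each $\delta>0$, there are $C^\infty$ inner functions with $|\psi_{p,l}'-1|\le\varepsilon$ such that every $f\in\mathcal K$ is within $\delta$ of a sum \eqref{rep} with $g\in C^\infty(\R)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), approximate by a polynomial and truncate the Fourier series of its outer function. For (ii), use (i) to choose finitely many trigonometric polynomials $g$ such that every $f\in\mathcal K$ is within $\delta/2$ of one of the functions $Tg$. Then replace each $\psi_{p,l}$ by a Bernstein polynomial of high degree. Its derivative at any point is a convex combination of difference quotients of $\psi_{p,l}$, so the bounds on the slopes are preserved.
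\end{proof}

We add three comments.
\begin{itemize}
\item[(i)] The inner functions in Theorem \ref{main} cannot be taken in $C^1$. Indeed, the Vitushkin--Henkin theorem shows that there is no subcube on which all the maps $\Psi_{\bs q}$ are $C^1$.
\item[(ii)] Corollary \ref{dense}(ii) applies to any H\"older ball. The number of terms is then independent of the accuracy $\delta$, whereas the bound in \cite{SCTW} calls for $N$ of order $\delta^{-1/\alpha}$. The price is that the outer functions become large; compare Proposition \ref{flat}.
\item[(iii)] As in \cite{Sprecher,SCTW}, translates of one function suffice. By \eqref{tail}, $|\psi_{p,l}(x)-x|\le\varepsilon$. Since $\rho_m(0)=\rho_m(1)=1$ for all $m$, the proof of Lemma \ref{limit} gives $\psi_{p,l}'(0)=\psi_{p,l}'(1)=1$. Let $a_{p,l}=2\pi(5p+l)$, and define $\psi(x+a_{p,l})=\psi_{p,l}(x)+a_{p,l}$ for $x\in I$. Between these intervals, interpolate $\psi(x)-x$ by the shape function $S$. Then $\psi$ is differentiable, $|\psi'-1|\le\varepsilon$, and the periodicity of $g$ gives
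\[
f(\bs x)=\sum_{\bs q}g\Big(\sum_{p=1}^d\psi(x_p+a_{p,q_p})\Big).
\]
\end{itemize}

\subsection{Necessity of flatness}

We return to the general form \eqref{KST}, with any finite number of terms.

\begin{theorem}\label{lower}
Let $d\ge2$, $r_0=d(d-1)/2$, and $\psi_{p,q}\in C(I)$ for $1\le p\le d$, $1\le q\le N$. Assume that for each $p$ there is a set of positive measure on which all of $\psi_{p,1},\dots,\psi_{p,N}$ have nonzero derivatives. Then the functions $f\in C^{r_0}(I^d)$ that have the form \eqref{KST} with bounded Borel outer functions form a meager subset of $C^{r_0}(I^d)$.
\end{theorem}

In particular, if continuous monotone inner functions represent all of $C^{r_0}(I^d)$, then for some $p$ we have $\prod_q\psi_{p,q}'=0$ almost everywhere. As $r_0\ge1$, this covers every H\"older class of order $\alpha\in(0,1]$ in every dimension $d\ge2$.

\begin{proof}
We construct measures that oscillate at scale $1/n$ and have very small images under every $\Psi_q$. We write $\|\mu\|$ for the total variation of $\mu$ and $(\Psi_q)_*\mu$ for its image. Constants $C$ do not depend on $n$. After rescaling, we may assume $|\psi_{p,q}|<\pi/d$.

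\emph{Step 1: choice of cells.} Fix $p$. For $k\ge1$ and signs $s_1,\dots,s_N$, consider the set of $x\in I$ such that
\[
s_q\,\frac{\psi_{p,q}(y)-\psi_{p,q}(x)}{y-x}\ge\frac1k\quad\text{for all $q$ and all $y\in I$ with }0<|y-x|<\frac1k.
\]
These countably many closed sets cover the set in the hypothesis. One of them therefore contains a compact set $F_p$ of positive measure and diameter less than $1/k$. On $F_p$, every $\psi_{p,q}$ is strictly monotone and has a Lipschitz inverse. Thus $\psi_{p,q}$ maps Lebesgue measure on $F_p$ to a measure with a bounded density $\varrho_{p,q}$.

Let $m_0=\min_p|F_p|$, fix an integer $L_0\ge4/m_0$, and divide $I$ into $L_0n$ equal closed intervals. In at least $m_0L_0n/2\ge2n$ of them, $F_p$ has relative measure at least $m_0/2$. Select $n$ pairwise nonadjacent ones, $I_{p,1},\dots,I_{p,n}$, and let $\mu_{p,j}$ be the normalized Lebesgue measure on $F_p\cap I_{p,j}$.

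\emph{Step 2: a one-dimensional estimate.} For $\xi\in\Z$, define
\[
v_{p,q,j}(\xi)=\int e^{-i\xi\psi_{p,q}}\,d\mu_{p,j},\qquad W_{p,q}(\xi)=\frac1n\sum_{j=1}^n|v_{p,q,j}(\xi)|^2,\qquad W=\sum_{p,q}W_{p,q}.
\]
We claim that there are positive numbers $\omega_n\to0$ with
\begin{equation}\label{bessel}
\sum_{|\xi|>n^{3/2}}W(\xi)\le\omega_nn.
\end{equation}
Fix $p,q$, put $\varrho=\varrho_{p,q}$, and write $\widehat h(\xi)=\int_{-\pi}^\pi h(t)e^{-i\xi t}\,dt$. By monotonicity, the convex hulls $J_j$ of the sets $\psi_{p,q}(F_p\cap I_{p,j})$ are disjoint, and
\[
v_{p,q,j}=\frac{\widehat{\varrho1_{J_j}}}{|F_p\cap I_{p,j}|},\qquad\text{so}\qquad W_{p,q}\le Cn\sum_j\big|\widehat{\varrho1_{J_j}}\big|^2.
\]
Let $\varrho_0\in C^1([-\pi,\pi])$. Integration by parts gives $|\widehat{\varrho_01_{J_j}}(\xi)|\le C(\varrho_0)/|\xi|$. Applying Parseval's identity to the functions $(\varrho-\varrho_0)1_{J_j}$, we obtain
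\[
\frac1n\sum_{|\xi|>n^{3/2}}W_{p,q}(\xi)\le C\|\varrho-\varrho_0\|_{L^2}^2+C(\varrho_0)\,n^{-1/2}.
\]
Let $n\to\infty$, and then let $\varrho_0\to\varrho$ in $L^2$. This proves \eqref{bessel}.

\emph{Step 3: nearly annihilating measures.} Let $M=n^d$. For $\bs a=(a_{\bs j})\in\R^M$, indexed by $\bs j\in\{1,\dots,n\}^d$, put
\[
\mu_{\bs a}=\frac1M\sum_{\bs j}a_{\bs j}\,\mu_{1,j_1}\otimes\dots\otimes\mu_{d,j_d}.
\]
Since $\Psi_q$ is additive, the Fourier coefficients of $(\Psi_q)_*\mu_{\bs a}$ are
\[
\Phi_q(\bs a,\xi)=\frac1M\sum_{\bs j}a_{\bs j}\prod_{p=1}^dv_{p,q,j_p}(\xi).
\]
Let $\mathcal B$ be the set of $\xi\in\Z$ with $|\xi|\le n^{3/2}$ or $W(\xi)>8N\omega_nn^{1-d}$. By \eqref{bessel}, for large $n$,
\[
\#\mathcal B\le2n^{3/2}+1+\frac M{8N}\le\frac M{4N}.
\]
The conditions $\Phi_q(\bs a,\xi)=0$, for all $q$ and all $\xi\in\mathcal B$, therefore define a subspace of $\R^M$ of dimension at least $M/2$. Let $\Pi$ be the orthogonal projection onto it, and let $\bs a$ be the image under $\Pi$ of a standard Gaussian vector. Since $\Pi$ is a contraction,
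\[
\mathbb E|\Phi_q(\bs a,\xi)|^2\le\frac1{M^2}\sum_{\bs j}\prod_p|v_{p,q,j_p}(\xi)|^2=\frac1M\prod_pW_{p,q}(\xi)\le\frac{W(\xi)^d}M.
\]
Only the frequencies outside $\mathcal B$ contribute. Hence, by \eqref{bessel},
\[
\mathbb E\sum_{\xi\in\Z}|\Phi_q(\bs a,\xi)|^2\le n^{-d}\,(8N\omega_nn^{1-d})^{d-1}\,\omega_nn=C\omega_n^dn^{-2r_0}.
\]
By Parseval's identity and the Cauchy--Schwarz inequality, the total variation of a measure on $(-\pi,\pi)$ is at most the $\ell^2$-norm of its Fourier coefficients. Thus
\[
\mathbb E\sum_q\|(\Psi_q)_*\mu_{\bs a}\|\le C\omega_n^{d/2}n^{-r_0}.
\]
On the other hand, the diagonal entries of $\Pi$ lie in $[0,1]$, so
\[
\mathbb E\|\mu_{\bs a}\|=\sqrt{\frac2\pi}\,\frac1M\sum_{\bs j}\sqrt{\Pi_{\bs j\bs j}}\ge\sqrt{\frac2\pi}\,\frac{\operatorname{tr}\Pi}M\ge\frac13.
\]
Comparing the two expectations, we find $\bs a\ne0$ with $\sum_q\|(\Psi_q)_*\mu_{\bs a}\|\le3C\omega_n^{d/2}n^{-r_0}\|\mu_{\bs a}\|$. A positive multiple $\mu_n$ of $\mu_{\bs a}$ then satisfies
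\begin{equation}\label{mun}
\|\mu_n\|=\omega_n^{-d/2}n^{r_0},\qquad\sum_q\|(\Psi_q)_*\mu_n\|\le C.
\end{equation}

\emph{Step 4: conclusion.} The cubes $\prod_pI_{p,j_p}$ have side $1/(L_0n)$ and are at least this far apart. Using disjointly supported smooth bumps, we obtain $f_n$ with $\|f_n\|_{C^{r_0}}\le C$ and $f_n=n^{-r_0}\operatorname{sgn}a_{\bs j}$ on the $\bs j$-th cube. Then $\int f_n\,d\mu_n=\omega_n^{-d/2}\to\infty$. So the functionals $\mu_n$ are unbounded in the dual of $C^{r_0}(I^d)$. By the Banach--Steinhaus theorem, the set of $f$ with $\sup_n|\int f\,d\mu_n|<\infty$ is meager. By \eqref{mun}, this set contains every $f\in C^{r_0}(I^d)$ of the form \eqref{KST} with bounded Borel $g_q$.
\end{proof}

A simpler version of this argument measures the flatness required by approximate schemes with small outer functions.

\begin{proposition}\label{flat}
Let $d\ge2$ and $\Psi_q(\bs x)=\sum_p\lambda_p\psi_q(x_p)$ for $1\le q\le N$, where $\lambda_p\ge0$, $\sum_p\lambda_p=1$, and the $\psi_q:I\to I$ are nondecreasing and $C^1$. Let $n>0$. Suppose that for every $n$-Lipschitz $f$ with $\|f\|_\infty\le1$ there are Borel functions $g_q$ with
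\[
|g_q|\le\frac1N,\qquad\Big|f-\sum_qg_q\circ\Psi_q\Big|\le\frac12\quad\text{on }I^d.
\]
Then, with $\kappa=16d\,(2/n)^{d-1}$,
\[
\frac1N\sum_{q=1}^N\big|\{x\in I:\psi_q'(x)\le\kappa\}\big|\ge\frac14.
\]
\end{proposition}

\begin{proof}
We may assume $\lambda_1\ge1/d$. Choose $M\ge(n/2)^{d-1}$ points $\bs y_j\in I^{d-1}$ at mutual distances at least $2/n$. For any signs $s_j$, there is an admissible $f$ with $f(x,\bs y_j)=s_j$ for all $x\in I$ and all $j$. Write $\Psi_q(x,\bs y_j)=\lambda_1\psi_q(x)+c_{q,j}$.

The image under $\lambda_1\psi_q$ of Lebesgue measure on $\{\psi_q'>\kappa\}$ has a density $\varrho_q\le d/\kappa$ with integral at most $1$. The function $k_q=M^{-1}\sum_js_j\varrho_q(\cdot-c_{q,j})$ is supported in $I$. For independent random signs,
\[
\mathbb E\|k_q\|_{L^1}\le\big(\mathbb E\|k_q\|_{L^2}^2\big)^{1/2}\le\Big(\frac d{\kappa M}\Big)^{1/2}\le\frac14.
\]
Fix signs with $N^{-1}\sum_q\|k_q\|_{L^1}\le1/4$, and take the corresponding $f$ and $g_q$. Then
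\[
\frac12\le\frac1M\sum_js_j\int_0^1\sum_qg_q\big(\Psi_q(x,\bs y_j)\big)\,dx\le\frac1N\sum_q\Big(\|k_q\|_{L^1}+\big|\{\psi_q'\le\kappa\}\big|\Big),
\]
which gives the claim.
\end{proof}

\begin{rem}
The outer functions in \cite{SCTW} satisfy $|g_q|\le\|f\|_\infty/N$, and the error bound stated there for Lipschitz targets is $C_d\operatorname{Lip}(f)/N$. For any scheme of the above form with these two bounds, Proposition \ref{flat} applies with $n=N/(2C_d)$. It forces slopes $O(N^{1-d})$ on at least a quarter of $I$, on average over $q$. In the notation of \cite{SCTW}, the mean slope between gaps is $(h-\nu^*)/(h-\delta)\sim N^{1-d}$. The flatness observed there is therefore of exactly the necessary order.
\end{rem}

\subsection{Concluding remarks}

Let $r_*(d)$ be the infimum of all $r$ for which some finite family of bi-Lipschitz inner functions represents every $f\in C^r(I^d)$ with continuous outer functions. Theorems \ref{main} and \ref{lower} show that
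\[
\frac{d(d-1)}2\le r_*(d)\le d^2.
\]
The same bounds hold if the inner functions must be everywhere differentiable, with derivatives arbitrarily close to $1$. If their derivatives must also be continuous, no smoothness of the target is sufficient \cite{VH}. Passing from $d$ variables to one therefore does not by itself require staircases. They become necessary when the target class is rough, or when the outer functions must be bounded in terms of $\|f\|_\infty$.

Three questions remain open. First, we have not determined $r_*(d)$. Much of the gap arises because Theorem \ref{products} needs the stored amplitudes to be summable to a power below $1$, while \eqref{bessel} restricts only their squares. Second, we do not know whether a number of terms polynomial in $d$ is possible without flatness. Third, the frequencies $\Lambda_m$ grow very quickly, and we obtain no H\"older or higher regularity for the outer function. The construction is thus an existence proof and does not give a practical algorithm. Convergence rates for networks built on \eqref{rep} would require knowing how regular $g$ can be when the inner functions are nearly linear.

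\end{document}
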